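# Why Forget-Only Unlearning Needs a Training Set's Worth of Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A forget-only unlearner must serve a deletion request from the trained model $M$ and the deleted examples alone. Known lower bounds on what $M$ must store concern a prescribed learner or a prescribed exact output. They leave open that a better learner, a richer architecture or a weaker guarantee would avoid memorization. We prove a lower bound on $I(M;S)$ that holds for every learner and every form of predictor, on i.i.d. training data $S$. It assumes only that unlearning restores the test accuracy of retraining.

The bound determines the optimal memorization up to a factor $1+o(1)$. For parities on $d$ bits the optimum is $d^2/2$, the size of the Gram matrix. For almost every class of $2^d$ hypotheses on $D$-bit inputs it is $dD$, the size of a minimal training set. Ordinary learning needs only $d$ bits in both cases. Exact unlearning attains both optima, so the weaker guarantee saves nothing. In a multi-task setting, supporting $O(\log D)$ deletions forces every accurate learner to memorize a constant fraction of an arbitrarily large dataset. We also obtain bounds for feature selection, arbitrary finite classes and Gaussian hyperplane fitting.

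## 1. Introduction

Training examples may have to be withdrawn after a model is deployed, because their owners ask for it or because they turn out to be corrupted. Machine *unlearning* aims to do this without training again (Cao & Yang, 2015). In the *forget-only* setting, the unlearner $\bar{\mathcal A}$ sees the model $M=\mathcal A(S)$ and the forget set $U\subseteq S$, and nothing else.

Radić, Singhal and Sanyal (2026) showed that this restriction can force the model to memorize, as measured by the mutual information $I(M;S)$. Their bound is expressed through the retraining targets of a given learner, and their examples fix that learner down to its tie-breaking rule. A system designer is free to choose another learner, to randomize it, and to let it output any predictor. This leads to our first question: *How much must the best learner for a task memorize, and what should it store?*

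Their bound also assumes that the unlearned model is statistically indistinguishable from a retrained one. In practice one often asks only that it perform as well, for instance that accuracy return once poisoned data are removed. Radić et al. leave open whether task-level guarantees are cheaper. This is our second question: *Can a model memorize less if it only has to match the accuracy of retraining?*

We answer both questions, with sharp constants, for parities and for generic hypothesis classes.

**Theorem 1.1 (Informal optimal memorization).** *Let $S$ consist of $n$ i.i.d. examples with uniform inputs and noisy labels. Require that whenever a request leaves a clean sample of size $r$ from some hypothesis, the unlearned model predicts that hypothesis better than chance with probability $1-o(1)$. If $r\ge 2d$ is subexponential and $n\gg r^2/d$, then the least value of $I(M;S)$ over all learners and unlearners is*

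- $(\tfrac12+o(1))\,d^2$ *for parities on $d$ bits;*
- $(1+o(1))\,dD$ *for almost every class of $2^d$ hypotheses on $D$-bit inputs.*

*Exact forget-only unlearning attains both values.*

A hypothesis takes $d$ bits to write down, and about $d$ examples are needed to identify it. For a generic class, then, nothing is cheaper than storing enough examples to train again. For parities, the algebraic structure saves exactly a factor of two.

The hard requests in Theorem 1.1 remove most examples of the task concerned, but the deletion budget need not be large. If the model itself must be distributed exactly as after retraining, a budget of one example gives the same bounds (Lemma 2.4). If only accuracy is required and the model serves many tasks, a budget of $O(\log D)$ examples forces it to memorize a constant fraction of the whole dataset (Corollary 4.5).

All of these results come from one lower bound, Theorem 3.3. The main obstacle is that the forget set is side information. A short sum over the dataset can become very informative once the deleted terms are subtracted from it. Radić et al. handle this by conditioning on earlier requests, but a few of our requests together reveal all of $S$. We instead interpolate between the view of the unlearner, which must know the new target, and the view of the learner, which cannot. We then show that almost every bit of difference between the two must be paid for with memorized information about a retained example.

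## 2. Preliminaries

Let $\mathcal Z$ be the data space and $\mathcal W$ an arbitrary model space. All spaces are standard Borel, and $\log$ is base 2. The learner $\mathcal A$ and the unlearner $\bar{\mathcal A}$ may be randomized and have unlimited computational resources. Any stored state counts as part of the model. A request lists the deleted examples and their positions in $S$; our upper bounds do not use the positions.

As in Radić et al. (2026), we write
$$M=\mathcal A(S),\qquad T=\bar{\mathcal A}(M,U),\qquad Y=\bar{\mathcal A}(\mathcal A(S\setminus U),\emptyset).$$
The pair satisfies *$(\alpha,\varepsilon)$-Rényi unlearning* with budget $m$ if, for all $S$ and all $|U|\le m$, both order-$\alpha$ Rényi divergences between the laws of $T$ and $Y$ are at most $\varepsilon$ nats. It is *exact* with budget $m$ if $T$ has the law of $\mathcal A(S\setminus U)$ for all such $S$ and $U$.

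**Definition 2.1.** A *task* consists of a prior $\pi$ on targets $\theta$, a distribution $P_\theta$ on $\mathcal Z$ for each target, and a set $G_\theta\subseteq\mathcal W$ of models that are good for $\theta$. We assume a reference distribution $\mu$ and a number $B\ge2$ such that $w_\theta:=dP_\theta/d\mu\le B$ for all $\theta$.

**Definition 2.2.** The pair $(\mathcal A,\bar{\mathcal A})$ satisfies *$\tau$-task-level unlearning* with budget $m$ if, for all $S$, all $|U|\le m$ and all $\theta$,
$$\mathbb P(T\in G_\theta)\ge \mathbb P(Y\in G_\theta)-\tau .$$

This is a one-sided condition on performance, and it does not ask that $U$ be hidden. The lower bound uses it only through the following quantity.

**Definition 2.3.** The pair has *$(n,r)$-recovery probability* at least $p$ if
$$\mathbb P\big(\bar{\mathcal A}(\mathcal A(S),S\setminus R)\in G_\theta\big)\ge p$$
for every joint law of $(\theta,R,S)$ in which $\theta\sim\pi$, $R\mid\theta\sim P_\theta^r$, and $R$ is a subsequence of $S\in\mathcal Z^n$. The coins of both algorithms are independent of $(\theta,R,S)$.

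**Lemma 2.4.** *Let $p_0=\mathbb P(\bar{\mathcal A}(\mathcal A(R),\emptyset)\in G_\theta)$, where $\theta\sim\pi$ and $R\sim P_\theta^r$.*

1. *Under $\tau$-task-level unlearning with budget $n-r$, the recovery probability is at least $p_0-\tau$.*
2. *Under $(\alpha,\varepsilon)$-Rényi unlearning with budget $n-r$, and with $\gamma=(\alpha-1)/\alpha$, it is at least*
$$\max\big\{1-(e^\varepsilon(1-p_0))^\gamma,\ e^{-\varepsilon}p_0^{1/\gamma}\big\}.$$
3. *Under exact unlearning with budget $1$, the same learner has an unlearner with recovery probability at least $p_0$, for every $n\ge r$.*

## 3. A Memorization Lower Bound for Every Learner

The bound depends on the task only through one question: how much evidence about $\theta$ can an example supply if only $k$ bits about that example are known?

**Definition 3.1.** A *profile* of a task consists of an integer $L\ge1$ and numbers $k_\ell\ge\log(8Br)$ and $s_\ell\ge0$, for $\ell\in[L]$, with two properties.

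- **(P1)** Every model $T$ satisfies $\pi\{\theta:T\in G_\theta\}\le2^{-L}$.
- **(P2)** For every $\ell\in[L]$ and every distribution $Q$ with $dQ/d\mu\le2^{k_\ell}$,
$$\pi\{\theta:\ \mathbb E_Q\,w_\theta>2^{s_\ell}\}\le2^{-\ell}.$$

By (P1), a good model requires $L$ bits of knowledge about $\theta$. By (P2), an example known up to $k_\ell$ bits gives at most $s_\ell$ bits of evidence for $\theta$, outside a $2^{-\ell}$ fraction of targets. Property (P2) is a one-sided, multi-scale form of the extractor condition of Garg, Raz and Tal (2018).

**Definition 3.2.** Fix a profile and $\Delta>0$. A *descent* starts at height $L$ and must reach height at most $\Delta$ within $4r$ steps. From height $h>\Delta$, with $\ell=\lceil h\rceil$, two steps are available:

- a *free* step, which lowers the height by $s_\ell$;
- a *paid* step, which lowers it by $s_\ell+\log B$ at price $k_\ell-\log(8Br)$.

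We write $\mathrm{Cost}(\Delta)$ for the least total price of a descent, with value $\infty$ if there is none.

**Theorem 3.3.** *Let $P$ be any distribution with $P\ge\rho\mu$, where $\rho\in(0,1]$, and let $S\sim P^n$. Put $N=\lfloor\rho n/2\rfloor$, assume $N\ge4Br$, and set*
$$\Delta=\frac{8Br^2}{N}+\log(4BLr^3).$$
*If $(\mathcal A,\bar{\mathcal A})$ has $(n,r)$-recovery probability at least $p$, then for every finite $C$ with $\Delta\le C\le\mathrm{Cost}(\Delta)$,*
$$I(M;S)\ \ge\ \Big(p-\frac8r\Big)(C-\Delta)-1 .$$

The distribution $P$ is fixed, so all of this information concerns the particular sample. The full proof is in Appendix A.

*Proof sketch.* Take $P=\mu$ for simplicity. Draw $\theta$ independently of $S$, and mark each example $z$ with probability proportional to $w_\theta(z)$. The marked examples are a sample from $P_\theta$, and the request deletes the others.

Now return the marked examples to the unlearner one at a time, each time erasing the record that the example was marked. The first view carries $L$ bits about $\theta$. The last view is $(M,S)$, which carries none. We follow this loss by a descent, in which a step is paid when the current view already predicts the returned example to about $k_\ell$ bits.

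A free step can lose more than $s_\ell$ bits only if $\theta$ is exceptional for it in the sense of (P2). Consider the *last* step at which this happens. All later steps behave as the descent says, so the view at that step carries too little information about $\theta$ to hit a set of measure $2^{-\ell}$. Exceptional steps are therefore unlikely, and the descent must finish. Finally, the predictions multiply to the information density of $(M,S)$, which must cover the total price. □

For classification tasks the cost is at least the area under the curve $\ell\mapsto k_\ell$.

**Corollary 3.4.** *If $B=2$, $s_\ell=\log(1+1/r)$ for all $\ell$, and $k_\ell$ is non-increasing in $\ell$, then*
$$\mathrm{Cost}(\Delta)\ \ge\sum_{\Delta+6<\ell\le L}\big(k_\ell-\log(16r)\big).$$

**Many tasks and small requests.** Consider a model $T$ that serves $K$ copies of a task through arbitrary read-outs $T^{(1)},\dots,T^{(K)}\in\mathcal W$. Its dataset consists of independent blocks $S_1,\dots,S_K$, tagged by task. With probability $1/2$, block $j$ is *large* and has law $P^n$. Otherwise it is *small* and has law $P_{\theta_j}^r$, with $\theta_j\sim\pi$. Define the accuracy on small blocks by
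$$p_0=\frac1K\sum_{j=1}^K\mathbb P\big(\bar{\mathcal A}(\mathcal A(S),\emptyset)^{(j)}\in G_{\theta_j}\ \big|\ S_j\text{ is small}\big).$$

**Theorem 3.5.** *Suppose that, with budget $n-r$, the pair satisfies task-level unlearning for each read-out, or satisfies Rényi unlearning. Let $p$ be the corresponding function of $p_0$ in Lemma 2.4. With the parameters of Theorem 3.3,*
$$I(M;S)\ \ge\ \frac K2\Big[\Big(p-\frac8r\Big)(C-\Delta)-1\Big].$$

Memorization grows linearly with the dataset, while the deletion budget stays fixed.

## 4. Optimal Memorization for Standard Tasks

Let $\mathrm{Mem}(p)$ be the infimum of $I(M;S)$, for $S\sim P^n$, over all pairs with $(n,r)$-recovery probability at least $p$. Throughout this section, $p\in(0,1)$ and $\rho\in(0,1]$ are constants. Proofs are in Appendix B.

In the classification examples, $\theta$ indexes a uniformly random hypothesis $h_\theta:\mathcal X\to\{\pm1\}$. Under $P_\theta$, the input has a fixed law $\nu$ and the label is $h_\theta(x)$. Under $\mu$, the input has law $\nu$ and the label is a fair coin. Hence
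$$w_\theta(x,y)=1+y\,h_\theta(x),\qquad B=2 .$$
A model may represent any deterministic or randomized predictor. It is good for $\theta$ if its accuracy under $P_\theta$ is at least $1/2+1/r$. The training distribution $P$ is any distribution with $P\ge\rho\mu$, such as a fixed hypothesis with labels flipped at rate $\rho/2$.

**Parities.** Here $\nu$ is uniform on $\mathbb F_2^d$ and $h_\theta(x)=(-1)^{\langle\theta,x\rangle}$.

**Proposition 4.1.** *Let $d\to\infty$, $2d\le r\le2^{o(d)}$ and $n=\omega(r^2/d)$. Then*
$$\mathrm{Mem}(p)=(p+o(1))\,d^2/2 .$$
*The upper bound is attained by an exact scheme with unlimited budget that recovers $\theta$ itself. If instead $r=2d$ and $n=\lceil256d/\rho\rceil$, then $\mathrm{Mem}(p)=\Omega(nd)$. Both lower bounds hold for any $2^d$ hypotheses whose pairwise correlations under $\nu$ are at most $2^{-d}$ in absolute value.*

The optimal model is essentially the Gram matrix $\sum_i x_ix_i^\top$ over $\mathbb F_2$. The last sentence covers every class of statistical query dimension at least $2^d$ (Blum et al., 1994). One example is the class of ReLU networks with one hidden layer of $O(d)$ units, which contains the parities.

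**Almost every hypothesis class.** Let $\nu$ be uniform on $\{0,1\}^D$, and draw $2^d$ hypotheses with independent, uniformly random truth tables. Both algorithms know the class.

**Proposition 4.2.** *Let $d,D\to\infty$, $r\ge2d$, $\log(rD)=o(\min\{d,D\})$ and $n=\omega(r^2/d)$. With probability $1-o(1)$ over the class, for every $P\ge\rho\mu$,*
$$\mathrm{Mem}(p)=(p+o(1))\,dD .$$
*The upper bound is attained by an exact scheme with unlimited budget that recovers $\theta$ itself.*

Here the optimal model is an erasure code. Given the forget set, it returns $(1+o(1))d$ retained examples verbatim.

**Feature selection and arbitrary finite classes.** Let $\nu$ be uniform on $\{\pm1\}^D$ and $h_\theta(x)=x_\theta$ for $\theta\in[D]$. Ordinary learning takes $r=O(\log D)$ examples and outputs $\lceil\log D\rceil$ bits.

**Proposition 4.3.** *If $r$ exceeds an absolute constant, $D\ge r^7$ and $N\ge r^2$, then*
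$$\mathrm{Mem}(p)\ge\Big(p-\frac8r\Big)\frac{D}{5r^6}-1 .$$

Storing $\sum_iy_ix_i$ gives exact unlearning with $O(D\log n)$ bits. When $r$ and $n$ are polylogarithmic in $D$ and $r$ suffices for learning, the optimum is therefore $D$ up to polylogarithmic factors. This is exponential in the size of the ordinary model.

Every class of dual VC dimension $D$ contains this task: take $D$ hypotheses and $2^D$ inputs that realize all their sign patterns. Now let $\mathcal H$ be any finite class that distinguishes $2^b$ inputs from one another. The Sauer–Shelah lemma gives $D\ge b/\log(|\mathcal H|+1)$. So once $b\ge r^7\log(|\mathcal H|+1)$ and $N\ge r^2$, a distribution-free learner must memorize $\Omega(b/(r^6\log|\mathcal H|))$ bits on some distribution. No finite class lets such a learner improve on storing $r$ examples by more than a factor $\mathrm{poly}(r,\log|\mathcal H|)$.

**Gaussian hyperplane fitting.** This is total least squares, or PCA with $d-1$ components. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, and let
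$$P_\theta=\mathcal N\big(0,I-\tfrac34\theta\theta^\top\big),\qquad\mu=\mathcal N(0,I).$$
A model specifies a unit vector $v$, and it is good if $|\langle v,\theta\rangle|\ge1/2$. For $P$ one may take a fixed $P_{\theta_0}$ mixed with a $\rho$ fraction of isotropic outliers.

**Proposition 4.4.** *For every constant $c_0\ge1$ there is a constant $c'$ such that, if $d\le r\le c_0d$ and $n\ge c'd$, then $\mathrm{Mem}(p)=\Omega(d^2)$.*

For $r=c_0d$ with $c_0$ large, the bottom eigenvector of the sample covariance solves this task, and it can be rounded to $O(d)$ bits. Exact unlearning is possible with $O(d^2\log n)$ bits, by storing the second-moment matrix of the examples after clipping and rounding them. At linear sample sizes, no learner improves on that matrix by more than a logarithmic factor.

**Logarithmically many deletions.** Combining the generic class with Theorem 3.5 gives the following.

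**Corollary 4.5.** *Let $D\to\infty$, $d=\lceil4\log D\rceil$, $r=2d$ and $n=\lceil512d/\rho\rceil$. For almost every class of $2^d$ hypotheses on $\{0,1\}^D$ and every $K$, any pair satisfying the assumptions of Theorem 3.5 with $p=\Omega(1)$ has*
$$I(M;S)=\Omega(KnD).$$

The dataset contains at most $Kn$ examples of $D+1$ bits each, and the deletion budget is $O(\log D)$. Empirical risk minimization stores $Kd$ bits, which is less than one bit per example. Supporting deletions raises this to $\Omega(D)$ bits per example, whatever the architecture. Parities give an explicit version with budget $O(D)$.

## 5. Related Work and Discussion

The setting and the use of $I(M;S)$ for unlearning come from Radić et al. (2026), who build on the memorization bounds of Brown et al. (2021) and Feldman et al. (2025). In those two works, accuracy alone forces memorization. In our tasks an accurate model is small, and the entire cost is due to deletion.

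Ghazi et al. (2023) and Cherapanamjeri et al. (2025) prove space lower bounds for unlearning when the output must be an exact empirical risk minimizer or the answer to a realizability test. The latter obtain $\Omega(d^2)$ bits for realizability testing of parities. Proposition 4.1 needs only an arbitrary predictor that beats chance, holds on i.i.d. data, and identifies the constant. Cheng et al. (2026) bound the risk of unlearning from prescribed statistics such as a Hessian, whereas we optimize over what is stored. Judging unlearning by whether it undoes the effect of bad data follows Goel et al. (2024) and Pawelczyk et al. (2025).

The closest techniques are the time–space lower bounds of Raz (2016), Garg et al. (2018) and Beame et al. (2018); see arXiv:2612.45339 and arXiv:2612.49123 for recent refinements. We borrow from this line the extractor condition and the idea of stopping when the target becomes exceptional. Those theorems do not apply here, because they limit memory between consecutive samples. Our learner reads all of $S$ at once, and our unlearner holds almost all of it. The answers also differ: Gaussian elimination learns a parity from a stream with $d^2/4+O(d)$ bits, half of what unlearning requires. Communication problems in which the receiver holds a subset of the sender's set also underlie the sampling lower bounds of Kapralov et al. (2017).

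Our upper bounds use the summation form of Cao & Yang (2015) and the power-sum sketch of Eppstein & Goodrich (2011). What is new is that they are optimal.

The hard requests depend on the data, though not on the learner's coins, and they remove most examples of the affected task. For a task-level guarantee, removing a constant fraction is necessary. For parities with $r\ge8d$ and $n-r\le r/10$, every wrong hypothesis errs on at least $r/4$ retained examples with high probability. The empirical risk minimizer on $S$ is then already correct.

Three questions remain open. We do not know whether comparable bounds hold for arbitrary predictors under uniformly random requests, or when all datasets are noiseless. We do not know whether the condition $n\gtrsim r^2/d$ is needed when $r\gg d$. Finally, large mutual information does not by itself give an efficient attack, and it would be useful to know when the memorized examples can be extracted.

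## A. Deferred Proofs from Sections 2 and 3

*Proof of Lemma 2.4.* For part 1, average Definition 2.2 over $(\theta,R,S)$.

For part 2, we use that $D_\alpha(Q\|Q')\le\varepsilon$ implies $Q(E)\le(e^\varepsilon Q'(E))^\gamma$ for every event $E$ (Mironov, 2017, Proposition 10). For fixed $(\theta,R,S)$ this gives
$$\mathbb P(T\notin G_\theta)\le\big(e^\varepsilon\,\mathbb P(Y\notin G_\theta)\big)^\gamma,\qquad \mathbb P(Y\in G_\theta)\le\big(e^\varepsilon\,\mathbb P(T\in G_\theta)\big)^\gamma .$$
Both inequalities survive averaging, because $x\mapsto x^\gamma$ is concave. Rearranging gives the claim.

For part 3, delete the examples of $U$ one at a time with fresh coins. By induction the result has the law of $\mathcal A(R)$, which is also the law of $\bar{\mathcal A}(\mathcal A(R),\emptyset)$. □

*Proof of Theorem 3.3.* We may assume $I(M;S)<\infty$.

**Step 1: a reference sample inside $S$.** Write $P=\rho\mu+(1-\rho)\mu'$. Let $\Omega$ record $n$ independent draws from this mixture, together with the component used for each. Independently draw $Z=(Z_1,\dots,Z_N)\sim\mu^N$.

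Let $E_0$ be the event that at least $N$ of the draws used $\mu$. On $E_0$, replace the first $N$ such draws by $Z_1,\dots,Z_N$. The resulting dataset $S$ has law $P^n$. By the Chernoff bound, $\mathbb P(E_0^c)\le e^{-\rho n/8}\le e^{-r/4}$.

Let $M=\mathcal A(S)$, let $\omega$ be the coins of the unlearner, and put $M'=(M,\Omega,\omega)$. Since $(\Omega,\omega)$ is independent of $Z$,
$$I(M';Z)=I(M;Z\mid\Omega,\omega)\le I(M;Z,\Omega,\omega)=I(M;S).$$
The law of $(M',Z)$ therefore has a density $2^\iota$ with respect to the product of its marginals, and $\mathbb E\,\iota\le I(M;S)$. For $V\subseteq[N]$, let $g_V(M',Z_V)$ be this density with the coordinates outside $V$ integrated against $\mu$. Each $g_V(M',Z_V)$ is almost surely positive, and
$$\mathbb E\big[1/g_V(M',Z_V)\big]\le1. \tag{1}$$

**Step 2: the requests.** Draw $\theta\sim\pi$ independently of everything above. Let $\kappa=2r/N$, so that $\kappa\le1/(2B)\le1/4$. Given all previous variables, draw independent marks $\xi_j\sim\mathrm{Ber}(\kappa w_\theta(Z_j))$ for $j\in[N]$. Call the resulting law $\mathbb P$, and call $j$ *marked* if $\xi_j=1$.

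Given $\theta$, the marks are i.i.d. $\mathrm{Ber}(\kappa)$. Given $(\theta,\xi)$, the marked examples are i.i.d. from $P_\theta$. The number of marks $|\xi|$ has mean $2r$, and the Chernoff bound gives
$$\mathbb P(|\xi|<r)\le e^{-r/4},\qquad\mathbb P(|\xi|>4r)\le e^{-r/4}. \tag{2}$$

For $i\in[N+1]$, define the visible set and the view
$$V_i=[N]\setminus\{j\ge i:\xi_j=1\},\qquad F_i=(M',V_i,Z_{V_i}).$$
On $E_0$, let $T_i$ be the output of the unlearner, with coins $\omega$, on the request that deletes all of $S$ except the examples $Z_j$ with $j\notin V_i$. Off $E_0$, or if the unlearner is undefined on this request, let $T_i$ be a fixed model. Then $T_i$ is a function of $F_i$. Define
$$E=\{T_i\in G_\theta\text{ for some marked }i\}.$$

Condition on $E_0\cap\{|\xi|\ge r\}$, and let $R$ consist of the last $r$ marked examples. Then $(\theta,R,S)$ is a coupling as in Definition 2.3. The unlearned model for this coupling is $T_i$, where $i$ is the $r$-th last marked index. Hence
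$$\mathbb P(E)\ge p-2e^{-r/4}. \tag{3}$$

**Step 3: hybrid laws.** Let $\mathbb P_i$ be the law in which the marks $\xi_j$ with $j\ge i$ are instead drawn from $\mathrm{Ber}(\kappa)$, independently of everything else. Write $\mathbb E_i$ for its expectation. Then
$$\frac{d\mathbb P}{d\mathbb P_i}=\Lambda_i\prod_{j\ge i}w_\theta(Z_j)^{\xi_j},\qquad \Lambda_i=\prod_{j\ge i}\Big(\frac{1-\kappa w_\theta(Z_j)}{1-\kappa}\Big)^{1-\xi_j}. \tag{4}$$

Under $\mathbb P$ and given $\theta$, the factors of $\Lambda_1$ are independent. Each has mean
$$1+\frac{\kappa^2\big(\int w_\theta^2\,d\mu-1\big)}{1-\kappa}\in\Big[1,\ 1+\tfrac43B\kappa^2\Big].$$
So $\Lambda_N,\dots,\Lambda_1$ is a nonnegative submartingale, and its final mean is at most $e^{16Br^2/(3N)}\le2^{8Br^2/N}$. Put $\lambda=r\,2^{8Br^2/N}$ and $E_1=\{\max_i\Lambda_i\le\lambda\}$. Doob's maximal inequality and the definition of $\Delta$ give
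$$\mathbb P(E_1^c)\le\frac1r,\qquad\lambda2^{-\Delta}=\frac1{4BLr^2}. \tag{5}$$

The $\sigma$-fields $\mathcal G_j=\sigma(\theta,\xi,M',Z_{V_j})$ increase with $j$. For marked $j$, define the probability density
$$f_j(z)=\frac{g_{V_j\cup\{j\}}(M',Z_{V_j},z)}{g_{V_j}(M',Z_{V_j})},$$
which is a function of $F_j$. We use two facts.

- **(F1)** Under $\mathbb P_i$, the target $\theta$ is independent of $F_i$. This holds because $F_i$ is a function of $(M',Z,\xi_i,\dots,\xi_N)$.
- **(F2)** Under $\mathbb P_i$, for marked $j\ge i$, the conditional law of $Z_j$ given $\mathcal G_j$ is $f_j\,d\mu$. Indeed, $\theta$ is independent of $(M',Z)$. Moreover, the conditional law of $\xi$ given $(\theta,M',Z)$ depends only on $\theta$ and $Z_1,\dots,Z_{i-1}$, and these coordinates lie in $V_j$.

**Step 4: the descent.** Set $h_1=L$. Call $j$ *active* if it is marked and $h_j>\Delta$. If $j$ is not active, put $h_{j+1}=h_j$. If $j$ is active, let $\ell_j=\lceil h_j\rceil$, call $j$ *paid* if $f_j(Z_j)>2^{k_{\ell_j}-1}$, and put
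$$h_{j+1}=h_j-s_{\ell_j}-\mathbf 1\{j\text{ is paid}\}\log B .$$
Each $h_j$ is $\mathcal G_j$-measurable. Let $E_2=\{h_{N+1}\le\Delta\}$. On $E_2\cap\{|\xi|\le4r\}$ the active indices form a descent, so
$$\sum_{j\text{ paid}}\big(k_{\ell_j}-\log(8Br)\big)\ge C. \tag{6}$$

**Step 5: success forces the descent to finish.** We claim that
$$\mathbb P(E\cap E_1\cap E_2^c)\le1/r. \tag{7}$$

For marked $j$ and any $\ell\in[L]$, flatten the large values of $f_j$ by setting
$$q_{j,\ell}=f_j\,\mathbf 1\{f_j\le2^{k_\ell-1}\}+\int f_j\,\mathbf 1\{f_j>2^{k_\ell-1}\}\,d\mu .$$
This is a probability density bounded by $2^{k_\ell-1}+1\le2^{k_\ell}$. Define
$$\Theta_{j,\ell}=\Big\{\vartheta:\int q_{j,\ell}\,w_\vartheta\,d\mu>2^{s_\ell}\Big\}\cup\{\vartheta:T_j\in G_\vartheta\}.$$
This set is a function of $F_j$. By (P1) and (P2), $\pi(\Theta_{j,\ell})\le2^{1-\ell}$. So (F1) gives, for each fixed $i$ and $\ell$,
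$$\mathbb P_i(\xi_i=1,\ \theta\in\Theta_{i,\ell})\le\kappa\,2^{1-\ell}. \tag{8}$$

Call $j$ *exceptional* if it is active and $\theta\in\Theta_{j,\ell_j}$. This event is $\mathcal G_j$-measurable. Define the $\mathcal G_{j+1}$-measurable variables
$$X_j=\begin{cases}1&\text{if }j\text{ is not marked},\\ w_\theta(Z_j)\,2^{h_{j+1}-h_j}&\text{if }j\text{ is active and not exceptional},\\ 0&\text{otherwise.}\end{cases}$$
Suppose $j\ge i$ is active and not exceptional, and write $\ell=\ell_j$. Using (F2), $w_\theta\le B$ and $\int w_\theta\,d\mu=1$, we get
$$\mathbb E_i[X_j\mid\mathcal G_j]=2^{-s_\ell}\Big(\int_{f_j\le2^{k_\ell-1}}f_jw_\theta\,d\mu+\frac1B\int_{f_j>2^{k_\ell-1}}f_jw_\theta\,d\mu\Big)\le2^{-s_\ell}\int q_{j,\ell}\,w_\theta\,d\mu\le1 .$$
The same bound is immediate in the other two cases. Therefore
$$\mathbb E_i\Big[\prod_{j>i}X_j\ \Big|\ \mathcal G_{i+1}\Big]\le1. \tag{9}$$

On $E_2^c$ every marked index is active. So on $E\cap E_2^c$ some index is exceptional. Let $A_{i,\ell}$ be the event that $E_1\cap E_2^c$ holds, that $i$ is the last exceptional index, and that $\ell_i=\ell$. On $A_{i,\ell}$,
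$$\prod_{j>i}w_\theta(Z_j)^{\xi_j}=2^{h_{i+1}-h_{N+1}}\prod_{j>i}X_j\le2^{\ell-\Delta}\prod_{j>i}X_j .$$
On this event we also have $\Lambda_i\le\lambda$ and $w_\theta(Z_i)\le B$. By (4), (9) and (8),
$$\mathbb P(A_{i,\ell})\le\lambda B\,2^{\ell-\Delta}\ \mathbb E_i\Big[\mathbf 1\{\xi_i=1,\ \theta\in\Theta_{i,\ell}\}\prod_{j>i}X_j\Big]\le2\kappa B\lambda2^{-\Delta}.$$
Summing over $i\in[N]$ and $\ell\in[L]$ gives $4BLr\lambda2^{-\Delta}$, which equals $1/r$ by (5). This proves (7).

**Step 6: the price is paid in information.** Let $g=g_{V_1}(M',Z_{V_1})$. By telescoping,
$$2^\iota=g\prod_{j\text{ marked}}f_j(Z_j).$$
We must show that $g$ and the unpaid factors do not cancel the paid ones. Let $b$ be the number of paid indices, and put
$$J=g\,(4Br)^b\prod_{j\text{ marked, not paid}}f_j(Z_j).$$
Then
$$\iota=\log J+\sum_{j\text{ paid}}\log\frac{f_j(Z_j)}{4Br}\ \ge\ \log J+\sum_{j\text{ paid}}\big(k_{\ell_j}-\log(8Br)\big). \tag{10}$$

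Define
$$X'_j=\begin{cases}1&\text{if }j\text{ is not marked},\\ w_\theta(Z_j)/(4Br)&\text{if }j\text{ is paid},\\ w_\theta(Z_j)/f_j(Z_j)&\text{otherwise.}\end{cases}$$
With this definition, $\prod_jw_\theta(Z_j)^{\xi_j}=J\,g^{-1}\prod_jX'_j$. For marked $j$, (F2) gives
$$\mathbb E_1[X'_j\mid\mathcal G_j]\le\frac1{4r}+\int w_\theta\,d\mu=1+\frac1{4r}.$$
Both $\xi$ and $g$ are $\mathcal G_1$-measurable. Under $\mathbb P_1$ the set $V_1$ is independent of $(M',Z)$, so (1) gives $\mathbb E_1[1/g]\le1$. Hence
$$\mathbb E_1\Big[\mathbf 1\{|\xi|\le4r\}\,g^{-1}\prod_jX'_j\Big]\le\Big(1+\frac1{4r}\Big)^{4r}\le e .$$
By (4) with $i=1$, and then (5),
$$\mathbb P\big(E_1\cap\{|\xi|\le4r\}\cap\{J\le2^{-\Delta}\}\big)\le e\,\lambda2^{-\Delta}\le1/r. \tag{11}$$

**Conclusion.** By (2), (3), (5), (7) and (11), the event $E_2\cap\{|\xi|\le4r\}\cap\{J>2^{-\Delta}\}$ has probability at least
$$p-3e^{-r/4}-\frac3r\ \ge\ p-\frac8r .$$
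On this event, (6) and (10) give $\iota\ge C-\Delta\ge0$. The negative part of $\iota$ has expectation at most $\sup_{x\ge0}x2^{-x}<1$. Therefore
$$I(M;S)\ge\mathbb E\,\iota\ge(p-8/r)(C-\Delta)-1.\qquad\square$$

*Proof of Corollary 3.4.* The terms $s_\ell$ lower the height by at most $4r\log(1+1/r)<6$ in total. So a descent has more than $L-\Delta-6$ paid steps. Number them $j=0,1,\dots$. Paid step $j$ starts at height at most $L-j$, so its price is at least $k_{L-j}-\log(16r)$. All prices are nonnegative, and summing over $j<L-\Delta-6$ gives the bound. □

*Proof of Theorem 3.5.* Fix $j$. Define a single-task learner that places its input in block $j$, draws the other blocks with its own coins, and runs $\mathcal A$. Judge its models by read-out $j$. The profile of the task is unchanged.

Let $p_{0,j}$ be the $j$-th probability in the definition of $p_0$. Let $\varphi$ be the function in part 1 or part 2 of Lemma 2.4, as appropriate. The proof of that lemma, averaged also over the other blocks, gives recovery probability at least $\varphi(p_{0,j})$. By Theorem 3.3,
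$$I(M;S_j\mid S_j\text{ is large})\ge\big(\varphi(p_{0,j})-8/r\big)(C-\Delta)-1 .$$
Whether block $j$ is large is a function of $S_j$, so $I(M;S_j)$ is at least half of the left side. The blocks are independent, so $I(M;S)\ge\sum_jI(M;S_j)$. Finally, $\varphi$ is convex, so $\frac1K\sum_j\varphi(p_{0,j})\ge\varphi(p_0)=p$. □

## B. Deferred Proofs from Section 4

For classification, write $\chi_\theta(x,y)=y\,h_\theta(x)$, so that $\mathbb E_Qw_\theta=1+\mathbb E_Q\chi_\theta$. Let $T(x)\in[-1,1]$ be the mean prediction of a model $T$. If $T\in G_\theta$, then $\mathbb E_\nu[Th_\theta]\ge2/r$. In the classification proofs we take $s_\ell=\log(1+1/r)$. In all examples $B=2$, so
$$\Delta=16r^2/N+\log(8Lr^3).$$

Both upper bounds use a model of the form $\sum_{z\in S}\Phi(z)$, with values in a finite abelian group. Subtracting the terms of $U$ is exact unlearning for every request. We will show that these models recover $\theta$ with probability $1-o(1)$. To obtain recovery probability $p$, store the sum with probability $p+o(1)$, and otherwise store a blank symbol that unlearning leaves unchanged. This preserves exactness and multiplies the mutual information by $p+o(1)$.

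*Proof of Proposition 4.1.*

**Lower bound.** The Gram matrix of the functions $\chi_\theta$ in $L^2(\mu)$ has absolute row sums at most 2. Hence $\sum_\theta\langle q,\chi_\theta\rangle^2\le2\|q\|_2^2$ for every $q\in L^2(\mu)$.

If $q$ is a density bounded by $2^k$, then $\|q\|_2^2\le2^k$. So at most $2^{k+1}r^2$ targets have $\langle q,\chi_\theta\rangle>1/r$. Taking $q(x,y)=yT(x)$ shows that a model is good for at most $r^2/2$ targets. Thus
$$L=\lfloor d-\log(32r^3)\rfloor,\qquad k_\ell=d-\ell-\log(2r^2)$$
is a profile, and $k_\ell-\log(16r)\ge L-\ell$. When $L\ge\Delta+7$, Corollary 3.4 gives
$$\mathrm{Cost}(\Delta)\ge\tfrac12(L-\Delta-7)^2 .$$

In the first regime, $L=(1-o(1))d$ and $\Delta=o(d)$, so the cost is at least $(\frac12-o(1))d^2$. In the second, $N\ge128d$ and $\Delta\le d/2+O(\log d)$, so the cost is at least $(\frac18-o(1))d^2$. In both regimes $N\ge8r$ for large $d$, and Theorem 3.3 gives the claimed bounds.

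**Upper bound.** Write labels as $\beta\in\mathbb F_2$. Let $t=\lceil\log d\rceil$, and let $\phi:\mathbb F_2^d\to\mathbb F_2^t$ be a function chosen below. Over $\mathbb F_2$, store
$$H=\sum_ix_ix_i^\top,\qquad H'=\sum_i\phi(x_i)x_i^\top,\qquad c=\sum_i\beta_ix_i,\qquad c'=\sum_i\beta_i\phi(x_i).$$
Since $H$ is symmetric, this takes $d^2/2+O(d\log d)$ bits. The model predicts with the first solution $v$ of $Hv=c$ and $H'v=c'$, if one exists. On a sample from $P_\theta^r$, the vector $\theta$ is a solution. It is the only one unless some $v\ne0$ has $Hv=0$ and $H'v=0$.

Fix $v\ne0$ and let $I_v=\{i:\langle x_i,v\rangle=1\}$. This set is empty with probability $2^{-r}$. Given a nonempty $I_v$, the vector $Hv=\sum_{i\in I_v}x_i$ is uniform on a coset of $v^\perp$. So it vanishes with probability at most $2^{1-d}$.

Now let $\phi$ be uniformly random. Given distinct inputs and a nonempty $I_v$, the vector $H'v=\sum_{i\in I_v}\phi(x_i)$ vanishes with probability $2^{-t}$. By a union bound, the failure probability is at most
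$$r^22^{-d}+2^{d-r}+2^{1-t}=o(1).$$
The failure event does not depend on $\theta$. Fix a function $\phi$ that achieves this bound. □

The next lemma is the standard fact that a random matrix is a two-source extractor (Chor & Goldreich, 1988), in the form we need.

**Lemma B.1.** *Let $u=8(D+d)r^2$, and assume $u\le2^{\min\{d,D\}}$. With probability at least $1-e^{-u}$ over the random class, the following holds. For every $a\in\mathbb R^{\{0,1\}^D}$ with $\|a\|_1\le1$ and $\|a\|_\infty\le1/u$, fewer than $u$ targets satisfy $\sum_xa(x)h_\theta(x)>1/r$.*

*Proof.* The vertices of this polytope have exactly $u$ nonzero entries, each equal to $\pm1/u$. There are at most $2^{(D+1)u}$ vertices and at most $2^{du}$ sets $\Theta$ of $u$ targets.

For a fixed vertex and a fixed set, $\frac1u\sum_{\theta\in\Theta}\sum_xa(x)h_\theta(x)$ is an average of $u^2$ independent signs. By Hoeffding's inequality, it exceeds $1/r$ with probability at most $e^{-u^2/(2r^2)}=e^{-4(D+d)u}$. A union bound shows that, with probability at least $1-e^{-u}$, all these averages are at most $1/r$. By convexity the same holds for every $a$ in the polytope, which proves the lemma. □

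*Proof of Proposition 4.2.*

**Lower bound.** Assume the event of Lemma B.1. Let $Q$ have density at most $2^D/u$ with respect to $\mu$. Then $a(x)=Q(x,1)-Q(x,-1)$ lies in the polytope, and $\mathbb E_Q\chi_\theta=\sum_xa(x)h_\theta(x)$. For any model $T$, the vector $a(x)=2^{-D}T(x)$ also lies in the polytope. Hence
$$L=\lfloor d-\log u\rfloor,\qquad k_\ell=D-\log u$$
is a profile. Corollary 3.4 gives
$$\mathrm{Cost}(\Delta)\ge(L-\Delta-6)\big(D-\log(16ru)\big). \tag{12}$$
Under our assumptions, $\log(ru)=o(\min\{d,D\})$ and $\Delta=o(d)$. So the cost is at least $(1-o(1))dD$, and Theorem 3.3 gives the lower bound.

**Upper bound.** Fix a set $\mathcal X'\subseteq\{0,1\}^D$ of size $\lceil2^D(d+d^{2/3})/r\rceil$, and let $t=\lceil d+2d^{2/3}\rceil$. Choose a prime between $2^{D+1}$ and $2^{D+2}$, and identify the labelled examples with distinct nonzero elements of the field of that order.

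Store the power sums $\sum z^j$, for $j=1,\dots,t$, over the examples whose inputs lie in $\mathcal X'$. This takes $t(D+2)=(1+o(1))dD$ bits. The prime exceeds $t$, so Newton's identities recover any multiset of at most $t$ nonzero elements from these sums. The model decodes such a multiset, if there is one, and predicts with the first hypothesis consistent with it.

By Chebyshev's inequality, with probability $1-o(1)$ a sample from $P_\theta^r$ has between $d+d^{2/3}/2$ and $t$ inputs in $\mathcal X'$. Given their number, these inputs are i.i.d. uniform on $\mathcal X'$.

For large $d$ we have $|\mathcal X'|\ge d^4$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ over the class, any two hypotheses agree on at most a $1/2+1/d$ fraction of $\mathcal X'$. Some wrong hypothesis is then consistent with probability at most
$$2^d\Big(\frac12+\frac1d\Big)^{d+d^{2/3}/2}=o(1).\qquad\square$$

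*Proof of Proposition 4.3.* Under $\mu$, the variables $\chi_1,\dots,\chi_D$ are independent signs. Let $dQ/d\mu\le2^k$, and let $\Theta$ be the set of targets with $\mathbb E_Q\chi_\theta>1/r$. By Jensen's inequality,
$$\frac{|\Theta|}{r^2}\le\ln\mathbb E_Q\exp\Big(\frac1r\sum_{\theta\in\Theta}\chi_\theta\Big)\le k\ln2+\frac{|\Theta|}{2r^2}.$$
Hence $|\Theta|\le2kr^2$. By Bessel's inequality, a model is good for at most $r^2/4$ targets. Since $D\ge r^7$, for large $r$ it follows that
$$L=\lceil4\log r\rceil,\qquad k_\ell=\frac{D\,2^{-\ell}}{2r^2}$$
is a profile.

Since $N\ge r^2$, we have $\Delta\le16+\log(8L)+3\log r$, which is less than $L-6$ for large $r$. The term $\ell=L$ of Corollary 3.4 then gives
$$\mathrm{Cost}(\Delta)-\Delta\ge\frac D{4r^6}-\log(16r)-\Delta\ge\frac D{5r^6}.$$
Theorem 3.3 completes the proof. □

For hyperplane fitting, $w_\theta(z)=2\exp(-\frac32\langle\theta,z\rangle^2)$. Here even a few bits about an example give some evidence about $\theta$, so we need the general form of the descent.

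**Lemma B.2.** *Let $d\ge2$, $t=\lfloor d/2\rfloor$ and $k\ge1$. If $dQ/d\mu\le2^k$, then*
$$\mathbb E_{\theta\sim\pi}\big(\mathbb E_Qw_\theta\big)^t\le2^{63\sqrt{kt}}.$$

*Proof.* For a $t\times d$ matrix $A$ with rows $z_1,\dots,z_t$, let
$$\Psi_0(A)=\ln\mathbb E_\theta\prod_{j=1}^tw_\theta(z_j).$$
Its gradient is $-3A\Sigma$, where $\Sigma$ is the second-moment matrix of the law on the sphere with density proportional to $\exp(-\frac32\|A\theta\|^2)$.

We first bound $\Sigma$. Work in an eigenbasis of $A^\top A$, in which $\Sigma$ is diagonal by sign symmetry. Let $j$ be one of the at least $d-t$ coordinates with eigenvalue zero. If $\theta_i^2>\theta_j^2$, then swapping these two coordinates does not decrease the density. So $\Sigma_{ii}\le\Sigma_{jj}$ for every $i$. Since $\Sigma$ has trace 1, we get $\|\Sigma\|_{\mathrm{op}}\le1/(d-t)\le2/d$.

On the convex set of matrices whose rows have norm at most $2\sqrt d$, the gradient therefore has Frobenius norm at most $12\sqrt{t/d}<9$. Let $\psi$ be the projection onto the ball of radius $2\sqrt d$, and let $\Psi(A)$ be the value of $\Psi_0$ after applying $\psi$ to each row. Then $\Psi$ is 9-Lipschitz. Also $\Psi\ge\Psi_0$, because $w_\theta\circ\psi\ge w_\theta$.

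We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.5): a $c$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{a(F-\mathbb EF)}\le e^{a^2c^2/2}$ for all $a$. Applied to the Euclidean norm, it gives $\mu(\|z\|>2\sqrt d)\le e^{-d/2}$. By Jensen's inequality,
$$\mathbb E_{\mu^t}\Psi\le\ln\mathbb E_{\mu^t}e^\Psi\le t\ln(1+2e^{-d/2})\le1 .$$
Now apply Gaussian concentration to $\Psi$ with $a=\sqrt{kt}\ge1$:
$$\mathbb E_\theta(\mathbb E_Qw_\theta)^t\le\mathbb E_{Q^t}e^\Psi\le\big(2^{kt}\,\mathbb E_{\mu^t}e^{a\Psi}\big)^{1/a}\le e^{kt/a+1+41a}\le e^{43\sqrt{kt}}\le2^{63\sqrt{kt}}.\qquad\square$$

*Proof of Proposition 4.4.* For a unit vector $v$, the spherical cap bound gives $\pi\{|\langle v,\theta\rangle|\ge1/2\}\le2e^{-d/8}$ (Ball, 1997, Lemma 2.2). So (P1) holds with $L=\lfloor d/10\rfloor$ for large $d$. Let $t=\lfloor d/2\rfloor$ and $k=c_2d$, for a constant $c_2>0$ chosen below. By Lemma B.2 and Markov's inequality, (P2) holds with
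$$k_\ell=k,\qquad s_\ell=\frac\ell t+63\sqrt{k/t}.$$

A free step from height $h$ ends at height at least $(1-1/t)h-1/t-63\sqrt{k/t}$. A paid step ends one unit lower. A descent with $b$ paid steps therefore satisfies
$$\Delta\ \ge\ \Big(1-\frac1t\Big)^{4r}L-4r\Big(\frac1t+63\sqrt{k/t}\Big)-b .$$

For large $d$, the first term on the right is at least $c_1d$, where $c_1=e^{-8c_0}/11$. Choose $c_2$ so small that the second term is at most $c_1d/4$ for large $d$. Choose $c'$ so large that $N\ge8r$ and $\Delta\le c_1d/4$ for large $d$. Then $b\ge c_1d/2$, and
$$\mathrm{Cost}(\Delta)\ge\frac{c_1d}2\big(c_2d-\log(16r)\big)=\Omega(d^2).$$
Theorem 3.3 completes the proof. □

*Proof of Corollary 4.5.* Here $N\ge256d$, so $\Delta\le d/4+O(\log d)$. Also
$$\log u=\log D+O(\log d)\le d/4+O(\log d),$$
so Lemma B.1 applies, and the profile in the proof of Proposition 4.2 is valid. Inequality (12) gives $\mathrm{Cost}(\Delta)\ge(\frac12-o(1))dD$. Theorem 3.5 then yields $I(M;S)=\Omega(KdD)=\Omega(KnD)$. □
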